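# QUANTUM COMPUTERS CANNOT SKIP THE BACKWARD PASS: LOWER BOUNDS FOR BP-FREE TRAINING OF NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backpropagation (BP) visits the layers of a network in reverse order. Quantum computing has been proposed as a way to train without this step, on hardware that only supports inference. We prove unconditional lower bounds against this proposal. Consider a random orthogonal network of width $n$ and depth $L$, and a quantum algorithm that reads the layers in forward order. Unless its memory has $\Omega(n^2/(L^3\log L))$ qubits, the algorithm needs $L$ passes to find a direction of constant correlation with the gradient at the input. Inference needs only $\tilde O(n)$ bits, and with that memory a classical algorithm succeeds in exactly $L$ passes. The same bound holds for a convex training problem that BP solves in one step, and for implementing a single call to a coherent loss oracle. At fixed depth, the classical forward-gradient estimator is optimal up to a logarithmic factor among quantum algorithms with fewer than $L$ passes, and the lower bound extends to ReLU networks with Gaussian initialization. The proof is a quantum round-elimination argument that tolerates the leakage of many bits in every round.

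## 1 INTRODUCTION

Inference reads the layers of a neural network from first to last and carries one activation vector. BP also reads them from last to first. Many methods try to remove this second sweep, including forward gradients (Baydin et al., 2022), zeroth-order fine-tuning (Malladi et al., 2023), and direct feedback (Nøkland, 2016).

Quantum computing looks well suited to this goal. One query to a coherent value oracle reveals an entire gradient (Jordan, 2005). *Measurement as training* (MaT) (Anonymous, 2027) dispenses with gradients and amplifies the parameters marked by a coherent loss indicator. Its authors conclude that hardware capable of inference is then capable of training.

Both arguments take the oracle as given. The usual construction evaluates the layers and then erases the activations in reverse order (Bennett, 1973), so it contains a backward pass. The question is whether *any* quantum algorithm can avoid one.

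Three difficulties arise. *First*, an algorithm may inspect the weights of a layer in any way, so query lower bounds do not apply. *Second*, quantum algorithms can be stronger than classical ones in forward-only models. For example, $O(\sqrt N)$ forward in-place queries invert a permutation of $N$ points (Holman et al., 2025). *Third*, standard quantum round elimination needs each round to leak less than one bit about the next pointer. Here a memory of $S$ bits can leak about $S/n$ bits about the next backward vector, and every case of interest has $S\ge n$.

We overcome these difficulties by tracking a collision-type measure of information. Its logarithm grows only additively from layer to layer, however much has already leaked. Our contributions are as follows.

• **Method:** We prove a quantum round-elimination lemma for chains of orthogonal matrices. It allows arbitrary shared entanglement and gives exponentially small success probabilities.

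• **Theorems:** An algorithm that estimates the gradient must visit the layers in reverse order, or else extract nearly $n^2$ qubits from some layer. We derive the exact number of forward passes needed for a training problem and for the MaT oracle, and we extend the gradient bound to standard nonlinear networks.

• **Scope:** Classical algorithms match the number of passes exactly. They match the memory threshold up to a factor $L$ and logarithms. Section 5 states what remains open.

## 2 PRELIMINARIES

Section 2.1 defines the vectors that BP computes, and Section 2.2 defines the class of algorithms.

### 2.1 NOTATION AND CLASSICAL TRAINING

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The letters $c,C$ denote positive absolute constants. Throughout, $n\ge3$ and $L\ge2$.

**The Orthogonal Chain.** Let $W_1,\dots,W_L$ be independent Haar-random matrices in $O(n)$, and let $y$ be a fixed, public unit vector. The *backward vectors* are
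$$v_L:=y,\qquad v_{\ell-1}:=W_\ell^\top v_\ell .$$
For $F=\langle y,W_L\cdots W_1x\rangle$ and activations $h_\ell=W_\ell\cdots W_1x$, we have $\nabla_xF=v_0$ and $\nabla_{W_\ell}F=v_\ell h_{\ell-1}^\top$.

**Inference Memory.** Put $s_0:=Cn\log(nL)$. This many bits store a constant number of vectors to inverse-polynomial precision.

### 2.2 THE LAYER-ACCESS MODEL

**Definition 1 (Layer-Access Algorithm).** *There are $L$ devices and one host. Device $\ell$ knows $W_\ell$ exactly. Every party has an arbitrarily large finite quantum memory and unlimited computing power. The parties may share randomness and entanglement that are independent of the weights.*

*The host visits devices according to a fixed sequence, the schedule. In a visit it sends any quantum register. The device applies any channel depending measurably on its weights and returns a register of prescribed size. At the end the host may send one more register to each device.*

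*The load is the largest total number of qubits returned by one device. The backward depth is the largest $k$ such that $(L,L-1,\dots,L-k+1)$ is a subsequence of the schedule.*

A schedule has backward depth $L$ exactly when it contains a backward pass, possibly interleaved with other visits.

**Definition 2 (Forward-Only Algorithm).** *An algorithm makes $p$ forward passes with bandwidth $S$ if its schedule is $(1,\dots,L)$ repeated $p$ times and each visit returns at most $S$ qubits. Its load is at most $pS$ and its backward depth is $\min\{p,L\}$.*

Definition 2 includes every $S$-qubit processor through which the weights are streamed $p$ times. It also includes pipelines with unlimited local memory and direct feedback from the output to each layer.

## 3 SKIPPING THE BACKWARD PASS: THEORETICAL ANALYSIS

We first state a bound for arbitrary schedules. We then apply it to deep linear models, ReLU networks, and the loss oracle. Full proofs are in Appendices B–D.

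### 3.1 THE UNIVERSAL LOWER BOUND

For backward depth at most $k\ge1$ and load at most $K$, put
$$\Lambda:=\ln(2k+2),\qquad \Delta:=k\sqrt{\Lambda(K+n\Lambda)} .$$
For $p$ forward passes with bandwidth $S\ge n$, taking $k=p$ and $K=pS$ gives
$$\Delta\le2\sqrt{p^3S\ln(2p+2)}.\tag{1}$$

**Theorem 1 (Universal Lower Bound).** *Consider an algorithm on the orthogonal chain with backward depth at most $k$ and load at most $K$, where $1\le k\le L-1$. Fix $0\le t\le L-k-1$. Let $\hat u$ be produced at the end by any joint measurement of the host and all devices except device $L-k$. The measurement may depend on their weights.*

• ***Tail Bound.*** *If $|\hat u|=1$, then for every $\alpha\in(0,1]$,*
$$\Pr[\langle\hat u,v_t\rangle\ge\alpha]\le\frac4\alpha\exp\Big(2\Delta-\frac{\alpha^2n}{64}\Big).$$

• ***Mean Correlation.*** *If $|\hat u|\le1$, then $\mathbb E\langle\hat u,v_t\rangle\le C\Delta/n$.*

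*Proof sketch.* We place the weights in superposition, so that the global state is pure. If device $\ell$ knows little about $v_\ell$, then the other parties know little about $W_\ell^\top v_\ell$. In a suitable Hilbert–Schmidt formulation, this exchange of roles is one application of Cauchy–Schwarz. Its cost is an average of $1/\det(I-rWW'^\top)$ under a measure of bounded density, and invariant theory controls the moments of this function. Repeating the exchange $k$ times gives the tail bound. The mean bound follows by averaging independent gauge transforms of the algorithm. □

The following classical algorithms show how close Theorem 1 is to optimal.

**Proposition 1 (Matched Classical Baselines).** *On the orthogonal chain the following hold.*

• ***One Layer per Pass.*** *For $p\le L$, $p$ forward passes with bandwidth $s_0$ compute $v_L,\dots,v_{L-p}$ to error $1/(nL)$.*

• ***Forward Gradients.*** *For $t<L$ and $1\le r\le n$, one pass with bandwidth $rs_0$ gives a unit vector with $\mathbb E\langle\hat u,v_t\rangle\ge c\sqrt{r/n}$.*

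• ***Saving One Pass.*** *For $L\ge4$, $L-1$ passes with bandwidth $O(\lceil n/L^2\rceil s_0)$ give a vector $w$ with $\mathbb E|w-v_0|^2\le1/4$.*

Each forward pass therefore buys one backward vector. For fixed $p$ and $s_0\le S\le n^2$, the best mean correlation with any earlier backward vector is $\sqrt S/n$, up to a factor $O(\sqrt{\log(nL)})$. This holds for classical and quantum algorithms alike.

### 3.2 FROM DEEP LINEAR MODELS TO THE LOSS ORACLE

#### 3.2.1 Deep Linear Models

**The Training Problem.** Freeze the orthogonal chain and train a vector $\theta\in\mathbb R^n$ at its input, as in prompt tuning. The loss on one sample is
$$\mathcal L(\theta):=|W_L\cdots W_1\theta-y|^2=|\theta-v_0|^2 .$$
This quadratic has condition number one and $\mathcal L(0)=1$. One gradient step of size $1/2$ reaches zero loss.

**Theorem 2 (Training Deep Linear Models).** *The following hold.*

• ***Finding an ε-Good Parameter.*** *Under the hypotheses of Theorem 1, for $0\le\varepsilon<1$ the host's output $\hat\theta$ satisfies*
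$$\Pr[\mathcal L(\hat\theta)\le\varepsilon]\le4(1-\varepsilon)^{-1/2}\exp\big(2\Delta-(1-\varepsilon)n/64\big).$$

• ***Exact Number of Passes.*** *Suppose*
$$s_0\le S\le\frac{c\,n^2}{L^3\ln(2L)}.\tag{2}$$
*Then $L$ classical forward passes with bandwidth $S$ reach loss at most $1/n^2$. Any $L-1$ quantum forward passes with bandwidth $S$ reach loss at most $1/2$ with probability at most $6e^{-n/256}$.*

• ***Updating All Layers.*** *Let $|x|=1$. Suppose that after $p<L$ forward passes each device $\ell$ outputs a matrix $\hat G_\ell$ with $\|\hat G_\ell\|_2\le1$. Then*
$$\mathbb E\sum_\ell\langle\hat G_\ell,\nabla_{W_\ell}F\rangle\le p+1+CL\Delta/n,$$
*whereas BP attains $L$.*

#### 3.2.2 ReLU Networks

**The Nonlinear Network.** Fix an input $\phi_0\in\mathbb R^n$ and a $1$-Lipschitz activation $\sigma$. Let
$$h_\ell=W_\ell\phi_{\ell-1},\qquad\phi_\ell=\sigma(h_\ell),\qquad f=\langle a,\phi_L\rangle .$$
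All weights are independent. The entries of $W_\ell$ have law $\mathcal N(0,\beta^2/n)$, and those of $a$ have law $\mathcal N(0,1/n)$. Device $L+1$ holds $a$ and is visited last in each pass.

With $D_\ell=\operatorname{diag}(\sigma'(h_\ell))$, BP computes $\delta_L=D_La$ and $\delta_{\ell-1}=D_{\ell-1}W_\ell^\top\delta_\ell$. The gradient is $\nabla_{W_\ell}f=\delta_\ell\phi_{\ell-1}^\top$. For ReLU with $\beta^2=2$ and fixed depth, $|\delta_\ell|$ is of order one (He et al., 2015).

**Theorem 3 (Standard Nonlinear Networks).** *Consider $p\ge1$ quantum forward passes with bandwidth $S\ge n$, and let $1\le t\le L-p$. Any vector $\hat u$ with $|\hat u|\le1$ computed by the host and devices $1,\dots,t$ satisfies*
$$\mathbb E\langle\hat u,\delta_t\rangle\le C_\beta^{\,L}\,\frac{\sqrt S}{n},$$
*where $C_\beta$ depends only on $\beta$.*

At fixed depth and bandwidth $o(n^2)$, the mean correlation thus vanishes for every hidden layer below the top $p$.

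*Proof sketch.* Condition on the activations. Up to a small error, $\delta_t$ is then a product of independent Gaussian matrices and known contractions. After rescaling, each factor is an average of orthogonal matrices, so Theorem 1 applies. □

#### 3.2.3 The Coherent Loss Oracle

**The Grid Model.** Put $\delta=1/(8\lceil\sqrt n\rceil)$ and $R=\lceil\sqrt n\rceil+1$. As in MaT, the parameters $(\theta,b)$ range over the grid $\delta\mathbb Z^{n+1}\cap[-R,R]^{n+1}$. Let $f(\theta)\in\delta\mathbb Z$ be the layer-by-layer fixed-point evaluation of $\langle y,W_L\cdots W_1\theta\rangle$. It uses $O(\log(nL))$ bits per coordinate, enough to ensure $|f(\theta)-\langle v_0,\theta\rangle|\le\delta$.

The loss is $(f(\theta)+b)^2$ and the threshold is $\varepsilon=\delta^2/2$. The hard indicator oracle of MaT acts as
$$U_{\mathcal L}:\ |\theta,b\rangle|0\rangle\mapsto|\theta,b\rangle\,\big|\mathbf 1[(f(\theta)+b)^2\le\varepsilon]\big\rangle .$$
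An algorithm *implements* $U_{\mathcal L}$ if, for all weights, the channel it induces on these registers of the host is within $n^{-3}$ of this isometry in diamond norm.

**Theorem 4 (One Oracle Call Contains a Backward Pass).** *For all sufficiently large $n$, the following hold.*

• ***Arbitrary Schedules.*** *No algorithm with backward depth at most $k\le L-1$ and $\Delta\le n/4096$ implements $U_{\mathcal L}$.*

• ***Exact Number of Passes.*** *In the range (2), the least number of forward passes that implements $U_{\mathcal L}$ is exactly $L$.*

Evaluating the same indicator at a classical parameter takes one pass. Evaluating it coherently takes as many passes as computing the gradient.

*Proof sketch.* One oracle call followed by a postselection yields a vector of constant correlation with $v_0$ with probability $\Omega(n^{-2})$. The tail bound of Theorem 1 is exponentially smaller. □

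## 4 RELATED WORK

Recent analyses of BP-free training treat particular rules, such as Forward-Forward (Wu et al., 2026). Quantum lower bounds for optimization count calls to a given oracle (Childs, 2026; Augustino et al., 2026). Tang & Wright (2025) show that amplitude amplification needs inverse queries, Chen et al. (2025) bound the cost of reversing an unknown unitary, and Zhandry (2024) studies the cost of removing intermediate measurements. These quantum results concern black boxes, whereas our algorithms see every weight.

The orthogonal chain is a linear version of pointer chasing, and the last algorithm in Proposition 1 adapts the shortcut of Nisan & Wigderson (1993). Classical lower bounds are known for matrix chains over $\mathbb F_2$ on a line network (Langberg et al., 2019). Near-quadratic classical bounds are known for hidden-pointer chasing (Assadi et al., 2019).

Purifying the inputs and passing ignorance from one party to the next comes from work on quantum pointer chasing (Klauck et al., 2001; Jain et al., 2002). Those arguments require little leakage or lose exponentially in it at each round. Our potential is an exponentiated sandwiched Rényi information of order two (Müller-Lennert et al., 2013; Wilde et al., 2014). Dupuis et al. (2015) used collision entropy to bound what a quantum memory knows about a random part of a string.

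The new ingredient is the exchange step, Lemma 5, whose loss does not depend on earlier leakage. We know of no published bound that rules out quantum forward-only gradient computation at the memory of inference.

## 5 DISCUSSION: WHAT IS LEFT FOR BP-FREE TRAINING?

The dependence on depth is not tight. Up to logarithms, the bandwidth needed to save one pass lies between $n^2/L^3$ and $n^2/L^2$. For very deep chains at bandwidth $\tilde O(n)$, Theorem 1 requires $\tilde\Omega(n^{1/3})$ passes, while forward-mode differentiation uses $n$. This rules out a superpolynomial quantum speedup but leaves room for a polynomial one. Theorem 3 loses a factor exponential in depth, and residual and attention architectures are not treated.

The theorems concern gradients at random weights and one explicit training problem. They do not exclude methods that learn without following the gradient, for example by fitting only the last layers. Theorem 4 assumes that no weight-dependent state has been prepared in advance. Finally, the query bounds of MaT remain valid. What fails is the step from having no gradients to needing only an inference pass.

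## 6 CONCLUSION

With memory well below the size of a weight matrix, the backward signal advances one layer at a time, even on a quantum computer. A coherent loss oracle does not remove the backward pass, because implementing the oracle requires one. The optimal dependence on depth remains open.

## A APPENDIX OUTLINE

Appendix B proves Theorem 1, Appendix C proves Theorems 2–4, and Appendix D proves Proposition 1. Expectations $\mathbb E_v$ and $\mathbb E_z$ are over the uniform measure on the unit sphere, and $O(n)$ carries Haar probability measure. We use five published facts.

**(F1) Poisson Kernel** (Axler et al., 2001). For $0\le r<1$ and unit vectors $v,z$,
$$P_r(v,z):=\frac{1-r^2}{|rv-z|^n}=\sum_{j\ge0}r^jZ_j(v,z),$$
where $Z_j$ is the reproducing kernel of the space $\mathcal H_j$ of spherical harmonics of degree $j$. The series converges uniformly. In particular,
$$\mathbb E_zP_r(v,z)=1,\qquad\mathbb E_z[zP_r(v,z)]=rv,\qquad\mathbb E_z[P_r(v,z)P_r(v',z)]=P_{r^2}(v,v').$$

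**(F2) Orthogonal Invariants** (Weyl, 1939). Every $O(n)$-invariant polynomial in $q$ vectors is a polynomial in their $q(q+1)/2$ inner products.

**(F3) Monotonicity of Skew Information** (Lieb, 1973). Let $B\succeq0$ be Hilbert–Schmidt on $\mathcal A_1\otimes\mathcal A_2$, and put $B_1=(\operatorname{tr}_{\mathcal A_2}B^2)^{1/2}$. For bounded self-adjoint $Q$ on $\mathcal A_1$,
$$\operatorname{tr}\big(B(Q\otimes I)B(Q\otimes I)\big)\le\operatorname{tr}(B_1QB_1Q).$$

**(F4) Factorization and Parallel Sums** (Douglas, 1966; Anderson & Trapp, 1975). If $AA^\dagger\preceq\lambda^2BB^\dagger$, then $A=BX$ for some $X$ with $\|X\|\le\lambda$. For bounded $B,B'\succeq0$ there is a positive operator $B:B'$ with
$$\langle a,(B:B')a\rangle=\inf_{a_1+a_2=a}\big(\langle a_1,Ba_1\rangle+\langle a_2,B'a_2\rangle\big).$$
It lies below both $B$ and $B'$.

**(F5) Concentration** (Ball, 1997; Davidson & Szarek, 2001). For a unit vector $u$ and $s\ge0$, $\Pr_z[\langle u,z\rangle\ge s]\le e^{-ns^2/2}$. An $n\times n$ or $n\times1$ matrix with independent $\mathcal N(0,1/n)$ entries has norm above $2+s$ with probability at most $e^{-ns^2/2}$.

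## B FULL ROUND-ELIMINATION PROOFS

Section B.1 defines the potential, Section B.2 proves the exchange step, and Section B.3 iterates it.

### B.1 HIDDEN FAMILIES

Let $\mathcal A,\mathcal Y$ be separable Hilbert spaces. After fixing bases, we identify $\psi\in\mathcal A\otimes\mathcal Y$ with a Hilbert–Schmidt operator $\Psi:\mathcal Y\to\mathcal A$. Its reduced states are $\Psi\Psi^\dagger$ and the transpose of $\Psi^\dagger\Psi$. We suppress transposes on $\mathcal Y$, since they affect neither positivity nor norms.

For positive Hilbert–Schmidt operators $B$ on $\mathcal A$ and $T$ on $\mathcal Y$, write $\psi\prec(B,T)$ if
$$|\langle a\otimes b,\psi\rangle|^2\le\langle a,Ba\rangle\langle b,Tb\rangle\quad\text{for all }a,b .$$
This relation treats the two parties symmetrically. It is unchanged by $(B,T)\mapsto(\lambda B,T/\lambda)$ for $\lambda>0$. For bounded $X,Z$ it implies
$$(X\otimes Z)\psi\prec(XBX^\dagger,ZTZ^\dagger).\tag{3}$$

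**Lemma 1 (Two Descriptions of Domination).** *Fix $\psi$, $B$, and $\gamma\ge0$. There is a $T$ with $\|T\|_2\le\gamma$ and $\psi\prec(B,T)$ if and only if every bounded self-adjoint $Q$ on $\mathcal A$ satisfies*
$$|\langle\psi,(Q\otimes I)\psi\rangle|\le\gamma\,\|B^{1/2}QB^{1/2}\|_2.\tag{4}$$

*Proof.* If $\psi\prec(B,T)$, the form $(B^{1/2}a,T^{1/2}b)\mapsto\langle a,\Psi b\rangle$ has norm at most one. Hence $\Psi=B^{1/2}XT^{1/2}$ with $\|X\|\le1$. Then $\operatorname{tr}(Q\Psi\Psi^\dagger)=\operatorname{tr}(B^{1/2}QB^{1/2}\,XTX^\dagger)$, and Cauchy–Schwarz gives (4).

Conversely, assume (4). The Riesz theorem gives a self-adjoint $H$ in the Hilbert–Schmidt closure of $\{B^{1/2}QB^{1/2}\}$ with $\|H\|_2\le\gamma$ and $\Psi\Psi^\dagger=B^{1/2}HB^{1/2}$. This $H$ vanishes on $\ker B$, and its quadratic form is nonnegative on the range of $B^{1/2}$. So $H\succeq0$. By (F4), $\Psi=B^{1/2}H^{1/2}U$ with $\|U\|\le1$. Take $T=U^\dagger HU$. □

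**Definition 3 (Hidden Family).** *A measurable family of unit vectors $\psi_v\in\mathcal A\otimes\mathcal Y$, indexed by the sphere, is $g$-hidden from $\mathcal A$ if there are a single $B\succeq0$ and a measurable function $\gamma(v)$ such that $\|B\|_2\le1$, $\mathbb E_v\gamma(v)^2\le g^2$, and each $\psi_v$ satisfies (4) with constant $\gamma(v)$.*

Taking $Q=I$ shows that $\gamma(v)\ge1$.

**Lemma 2 (Basic Properties).**

1. *If the reduced state on $\mathcal A$ does not depend on $v$, the family is $1$-hidden from $\mathcal A$.*
2. *A $g$-hidden family remains so after a fixed unitary on $\mathcal A$. It is also $g$-hidden from every tensor factor of $\mathcal A$.*
3. *Suppose the family is $g$-hidden from $\mathcal A$, the index $v$ is uniform, and a measurement of $\mathcal A$ returns a unit vector $\hat u$. Then $\Pr[\langle\hat u,v\rangle\ge s]\le g\,e^{-ns^2/4}$ for $s\ge0$.*

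*Proof.* For item 1, let $B$ be the square root of the common state. Then $|\operatorname{tr}(B^2Q)|=|\operatorname{tr}(B\cdot B^{1/2}QB^{1/2})|\le\|B^{1/2}QB^{1/2}\|_2$.

For item 2, conjugate $B$ by the unitary, or replace $B$ by the operator $B_1$ of (F3). Note that $\|B_1\|_2=\|B\|_2$.

For item 3, let $Q_v$ be the measurement operator of the event $\langle\hat u,v\rangle\ge s$. Then $0\preceq Q_v\preceq I$, and $\mathbb E_vQ_v\preceq e^{-ns^2/2}I$ by (F5). By (4) and Cauchy–Schwarz, the probability is at most
$$g\big(\mathbb E_v\operatorname{tr}(BQ_vBQ_v)\big)^{1/2}\le g\big(\mathbb E_v\operatorname{tr}(BQ_vB)\big)^{1/2}\le g\,e^{-ns^2/4}.\qquad\square$$

### B.2 THE EXCHANGE STEP

**Lemma 3 (Moments of the Collision Kernel).** *For $O\in O(n)$ put $\kappa_r(O):=\mathbb E_vP_r(v,Ov)$. For every integer $q\ge1$,*
$$\mathbb E_O\,\kappa_r(O)^q\le(1-r^2)^{-q(q-1)/2}.$$

*Proof.* The quantity $\mathbb E_vZ_j(v,Ov)$ is the trace of $O$ on $\mathcal H_j$. The homogeneous polynomials of degree $j$ decompose as $\mathcal H_j$ plus a copy of those of degree $j-2$. The traces of $O$ on these polynomial spaces have generating function $\det(I-rO)^{-1}$. So (F1) gives
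$$\kappa_r(O)=\frac{1-r^2}{\det(I-rO)} .$$
Likewise, $\det(I-rO)^{-q}$ generates the traces of $O$ on homogeneous polynomials in $q$ vectors. Averaging over $O$ replaces each trace by the dimension of the invariant subspace. By (F2), the resulting series is bounded coefficientwise by $(1-r^2)^{-q(q+1)/2}$. Multiply by $(1-r^2)^q$. □

**Lemma 4 (Bounded Load).** *Suppose a device with input $W$ interacts with an outside system and sends at most $K$ qubits in total. Suppose the initial state and the outside operations do not depend on $W$. Then at every time there is a state $\tau$ such that, for all $W$, the reduced state of the outside system is at most $4^K\tau$.*

*Proof.* Initially the claim holds with factor one. Outside operations and partial traces preserve the inequality, and operations inside the device do not change the outside state. Suppose the device sends a register $\mathcal M$ of $s$ qubits to the outside system $\mathcal Y$. Averaging over the $4^s$ Pauli conjugations of $\mathcal M$ gives $\varrho_{\mathcal Y}\otimes I/2^s\succeq4^{-s}\varrho_{\mathcal{YM}}$. The factor therefore grows by at most $4^s$. □

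From now on fix
$$\rho:=1-\frac1{2k+2},\qquad P:=P_\rho,\qquad M:=e^{\Lambda n},\qquad\Gamma:=\exp\Big(2\sqrt{\Lambda(K+n\Lambda)}\Big).$$
Then $P\le(1+\rho)/(1-\rho)^{n-1}\le M$ and $\Gamma^k=e^{2\Delta}$.

**Lemma 5 (Exchange).** *Let $\mathcal A=L^2(O(n))\otimes\mathcal A'$, and view $\psi\in\mathcal A\otimes\mathcal Y$ as a function $W\mapsto\psi(W)\in\mathcal A'\otimes\mathcal Y$. Assume the following.*

1. *For some state $\tau$, the reduced state of every $\psi(W)$ on $\mathcal Y$ is at most $4^K\tau$.*
2. *The vectors $\psi_v=(I\otimes Z_v)\psi$ satisfy $\|Z_v\|^2\le M$ and $\|\psi_v(W)\|=1$ for all $v,W$.*
3. *The family $(\psi_v)$ is $g$-hidden from $\mathcal A$.*

*Let $E_{v,z}$ be multiplication by $\sqrt{P(W^\top v,z)}$ on $\mathcal A$. Then for each $v$ the family $(E_{v,z}\psi_v)_z$ is $g(v)$-hidden from $\mathcal Y$, where $g(v)$ is measurable and $\mathbb E_v\,g(v)\le\Gamma g$.*

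*Proof.* The idea is to reuse the operator on $\mathcal Y$ from Lemma 1, which does not depend on $z$. We first arrange that its partner on $\mathcal A$ has a bounded kernel.

**Step 1: A Dominating Operator with Bounded Kernel.** By assumption 1 and (F4), $\Psi(W)=X(W)\tau^{1/2}$ with $\|X(W)\|\le2^K$. Choose $X(W)$ to vanish on $\ker\tau$, which makes it measurable in $W$. These maps form a bounded operator $X:\mathcal Y\to\mathcal A$ with $\Psi=(X\tau^{1/4})\tau^{1/4}$. Thus $\psi\prec(B_0,\tau^{1/2})$ for $B_0:=X\tau^{1/2}X^\dagger$. The kernel of $B_0$ satisfies
$$\|B_0(W,W')\|_2=\|X(W)\tau^{1/2}X(W')^\dagger\|_2\le4^K .$$
By (3) and rescaling, $\psi_v\prec(MB_0,T^0_v)$, where $T_v^0=Z_v\tau^{1/2}Z_v^\dagger/M$ has $\|T_v^0\|_2\le1$.

**Step 2: Combining the Two Dominations.** Assumption 3 and Lemma 1 give $\psi_v\prec(B,T_v)$ with $\|B\|_2\le1$ and $\|T_v\|_2\le\gamma(v)$. Put
$$\tilde B:=B:(MB_0),\qquad\tilde T_v:=T_v+T_v^0 .$$
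For any splitting $a=a_1+a_2$, the triangle inequality and Cauchy–Schwarz give
$$|\langle a\otimes b,\psi_v\rangle|^2\le\big(\langle a_1,Ba_1\rangle+\langle a_2,MB_0a_2\rangle\big)\,\langle b,\tilde T_vb\rangle .$$
Taking the infimum gives $\psi_v\prec(\tilde B,\tilde T_v)$. Also $\|\tilde T_v\|_2\le\gamma(v)+1\le2\gamma(v)$.

Let $\mu(W,W'):=\|\tilde B(W,W')\|_2^2$. Since $0\preceq\tilde B\preceq B$, we have $\iint\mu=\|\tilde B\|_2^2\le1$. For measurable sets $U,V\subset O(n)$, Cauchy–Schwarz and $0\preceq\tilde B\preceq MB_0$ give
$$\iint_{U\times V}\mu=\operatorname{tr}(\tilde B1_U\tilde B1_V)\le\|1_U\tilde B1_U\|_2\,\|1_V\tilde B1_V\|_2\le M^216^K\Pr(U)\Pr(V).$$
Hence $\mu\le e^{H}$ almost everywhere, where $H:=3(K+n\Lambda)$.

**Step 3: Exchanging the Roles.** By (3),
$$E_{v,z}\psi_v\prec(E_{v,z}\tilde BE_{v,z},\ \tilde T_v).$$
Rescale so that the second operator has Hilbert–Schmidt norm one, and apply Lemma 1 with the parties exchanged. The family indexed by $z$ is then $g(v)$-hidden from $\mathcal Y$, with
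$$g(v):=2\gamma(v)\big(\mathbb E_z\|E_{v,z}\tilde BE_{v,z}\|_2^2\big)^{1/2}.$$
The operator $\tilde B$ does not depend on $v$. Therefore (F1) gives
$$J:=\mathbb E_{v,z}\|E_{v,z}\tilde BE_{v,z}\|_2^2=\iint\mu(W,W')\,\mathbb E_{v,z}\big[P(W^\top v,z)P(W'^\top v,z)\big]=\iint\mu(W,W')\,\kappa_{\rho^2}(WW'^\top).$$
By Cauchy–Schwarz, $\mathbb E_vg(v)\le2g\sqrt J$.

**Step 4: Bounding the Loss.** We have $1-\rho^4\ge1-\rho=e^{-\Lambda}$. Hölder's inequality for the measure $\mu$, followed by Lemma 3, gives
$$J\le\Big(\iint\mu\,\kappa_{\rho^2}^q\Big)^{1/q}\le\exp\Big(\frac Hq+\frac{\Lambda(q-1)}2\Big).$$
Choose $q=\lceil\sqrt{2H/\Lambda}\rceil$. Then $J\le e^{\sqrt{2H\Lambda}}$, so
$$2\sqrt J\le2\exp\Big(\sqrt{\tfrac32\Lambda(K+n\Lambda)}\Big)\le\Gamma .$$
The last inequality uses $\Lambda(K+n\Lambda)\ge1$. □

### B.3 PROOF OF THEOREM 1

**Reductions.** By appending idle visits, assume that the backward depth equals $k$. By averaging, fix any classical randomness when proving the tail bound. The measuring parties know $W_{t+1},\dots,W_{L-k-1}$ and can multiply $\hat u$ by these matrices. So for the tail bound we may take $t=L-k-1$.

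**A Noisy Chain.** For the analysis only, put $u_0=y$. For $1\le j\le k+1$, draw $u_j$ with density $P(W_{L-j+1}^\top u_{j-1},\cdot)$. Given the weights, these draws are independent of the algorithm. By (F1), the conditional mean of $u_{k+1}$ is $\rho^{k+1}v_t$, and $\rho^{k+1}\ge1/2$.

A random variable that is at most one and has mean at least $\alpha/2$ is at least $\alpha/4$ with probability at least $\alpha/4$. Thus
$$\Pr[\langle\hat u,v_t\rangle\ge\alpha]\le\frac4\alpha\Pr[\langle\hat u,u_{k+1}\rangle\ge\alpha/4].\tag{5}$$

**Purification.** Give each device a weight register $L^2(O(n))$, initialized to the constant function. Dilate all channels to unitaries, with each party keeping its own ancillas. The unitaries of a device are controlled on its weight register. Let $\psi$ be the global pure state at a given time.

For a history $\omega=(u_1,\dots,u_j)$ define
$$\psi_\omega:=\prod_{i=1}^j\sqrt{P(W_{L-i+1}^\top u_{i-1},u_i)}\ \psi .$$
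These multiplication operators commute with all operations of the algorithm. So $\psi_\omega$ is the state of the same algorithm run from a modified initial state. That initial state is normalized by (F1), and it differs only on the weight registers of devices $L,\dots,L-j+1$.

For a history of length $k+1$, let $s(\omega)$ be the probability that $\langle\hat u,u_{k+1}\rangle\ge\alpha/4$ in the final state $\psi_\omega$. For shorter histories put $s(\omega)=\mathbb E_z\,s(\omega,z)$. The probability on the right of (5) is $s(\varnothing)$.

**Induction.** Match $L,L-1,\dots,L-k+1$ greedily in the schedule. Let time $0$ be the start. For $1\le j\le k$, let time $j$ be the moment just before the matched visit to device $L-j+1$. For $j<k$, device $L-j$ is not visited between times $j$ and $j+1$. Device $L-k$ is never visited after time $k$.

We prove the following claim by downward induction on $j=k,\dots,0$.

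*Claim. Let $\omega$ have length $j$. If at time $j$ the family $(\psi_{\omega,z})_z$ is $g$-hidden from the system outside device $L-j$, then $s(\omega)\le g\,\Gamma^{k-j}e^{-\alpha^2n/64}$.*

For $j=k$, all later operations that affect $\hat u$ take place outside device $L-k$. Items 2 and 3 of Lemma 2 give the claim.

Now let $j<k$. By item 2 of Lemma 2, the family $(\psi_{\omega,v})_v$ is still $g$-hidden from the outside of device $L-j$ at time $j+1$. In particular, it is $g$-hidden from device $L-j-1$. Apply Lemma 5 at that time, with this device as $\mathcal A$, with $\psi_\omega$ as $\psi$, and with $Z_v$ equal to multiplication by $\sqrt{P(W_{L-j}^\top u_j,v)}$. Lemma 4, applied to the modified initial state, gives assumption 1. Assumption 2 follows from $P\le M$ and (F1).

We conclude that each family $(\psi_{\omega,v,z})_z$ is $g(v)$-hidden from the outside of device $L-j-1$, with $\mathbb E_vg(v)\le\Gamma g$. Apply the claim to the history $(\omega,v)$ and average over $v$. This completes the induction.

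At time $0$ the weight register of device $L$ is in a product state with everything else. By item 1 of Lemma 2, the claim applies with $j=0$ and $g=1$. Hence $s(\varnothing)\le e^{2\Delta-\alpha^2n/64}$, and (5) proves the tail bound.

**Mean Correlation.** A vector in the unit ball is the mean of a random unit vector, so assume $|\hat u|=1$. Let $\eta:=\mathbb E\langle\hat u,v_t\rangle$, and assume $\eta>0$.

Using shared randomness, draw independent Haar matrices $R_0,\dots,R_{L-1}$. Independently draw $R_L$ from Haar measure on the stabilizer of $y$. Run the algorithm on the gauge-transformed weights $W'_\ell=R_\ell W_\ell R_{\ell-1}^\top$, obtain $\hat u'$, and return $R_t^\top\hat u'$.

Conditionally on the original weights and $R_L$, the $W'_\ell$ are independent and Haar, as one sees by revealing $R_{L-1},\dots,R_0$ in turn. Put $A=W_L\cdots W_{t+1}$ and $A'=W'_L\cdots W'_{t+1}$. Then $R_t^\top=A^\top R_L^\top A'$ and $\mathbb ER_L^\top=yy^\top$. Therefore
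$$\mathbb E[R_t^\top\hat u'\mid W_1,\dots,W_L]=A^\top y\ \mathbb E\langle A'^\top y,\hat u'\rangle=\eta v_t .$$

Run $N=\lceil18/\eta^2\rceil$ independent copies in parallel. The schedule is unchanged and the load is at most $NK$, so $\Delta$ grows by a factor of at most $\sqrt N$. By Chebyshev's inequality, the average output is within $\eta/3$ of $\eta v_t$ with probability at least $1/2$. In that case its normalization has inner product at least $1/2$ with $v_t$. The tail bound gives
$$\tfrac12\le8\exp\big(2\sqrt N\Delta-n/256\big).$$
Since $\sqrt N\Delta\ge\ln16$, it follows that $n\le768\sqrt N\Delta$. Finally $N\le19/\eta^2$, so $\eta\le C\Delta/n$. □

## C FULL PROOFS FOR THE ARCHITECTURES AND THE ORACLE

### C.1 DEEP LINEAR MODELS

*Proof of Theorem 2.* If $|\hat\theta-v_0|^2\le\varepsilon<1$, then $\hat\theta\ne0$ and
$$2\langle\hat\theta,v_0\rangle\ge|\hat\theta|^2+1-\varepsilon\ge2|\hat\theta|\sqrt{1-\varepsilon}.$$
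Apply the tail bound to $\hat\theta/|\hat\theta|$ with $\alpha=\sqrt{1-\varepsilon}$. This proves the first item.

For the second item, Proposition 1 gives the upper bound. For $p=L-1$, (1) and (2) give $2\Delta\le n/256$ when $c$ is small. The first item with $\varepsilon=1/2$ gives the lower bound.

For the third item, $\langle\hat G_\ell,\nabla_{W_\ell}F\rangle=\langle\hat G_\ell h_{\ell-1},v_\ell\rangle$. The vector $\hat G_\ell h_{\ell-1}$ has norm at most one and can be computed by devices $1,\dots,\ell$. For $\ell\le L-p-1$, Theorem 1 bounds the mean of this term by $C\Delta/n$. Each of the other $p+1$ terms is at most one. □

### C.2 RELU NETWORKS

*Proof of Theorem 3.* The constant $C_\beta$ may grow from line to line.

**Step 1: Conditioning on the Activations.** We use the standard Gaussian conditioning construction. Let $g_\ell\in\mathbb R^n$ and $G_\ell\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,\beta^2/n)$ entries. Recursively, let $e_{\ell-1}$ be the direction of $\phi_{\ell-1}$, or a fixed unit vector if $\phi_{\ell-1}=0$. Put
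$$\Pi_{\ell-1}=I-e_{\ell-1}e_{\ell-1}^\top,\qquad W_\ell=g_\ell e_{\ell-1}^\top+G_\ell\Pi_{\ell-1}.$$
The $W_\ell$ have the required joint law. All activations, and hence all $D_\ell$ and $\Pi_\ell$, are functions of $g=(g_1,\dots,g_L)$.

Define $\delta^\circ_L=\delta_L$ and $\delta^\circ_{\ell-1}=D_{\ell-1}\Pi_{\ell-1}G_\ell^\top\delta_\ell^\circ$. By downward induction, $\mathbb E[\delta^\circ_\ell\delta_\ell^{\circ\top}\mid g]\preceq\beta^{2(L-\ell)}I/n$. Hence $\mathbb E\langle g_\ell,\delta_\ell^\circ\rangle^2\le C_\beta^L/n$. Moreover,
$$\delta_{\ell-1}-\delta_{\ell-1}^\circ=D_{\ell-1}W_\ell^\top(\delta_\ell-\delta_\ell^\circ)+D_{\ell-1}e_{\ell-1}\langle g_\ell,\delta_\ell^\circ\rangle .$$
The $W_\ell$ are independent, and $\mathbb E\|W_\ell\|^2\le C\beta^2$ by (F5). Unrolling the recursion and applying Cauchy–Schwarz to each term gives
$$\mathbb E|\delta_t-\delta_t^\circ|\le C_\beta^L/\sqrt n .$$
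Let $\mathcal E$ be the event that $|a|\le3$ and all $\|G_\ell\|\le3\beta$. By (F5) and Cauchy–Schwarz, $\mathbb E[|\delta_t^\circ|1_{\mathcal E^c}]\le C_\beta^L/\sqrt n$.

**Step 2: Averages of Orthogonal Matrices.** A contraction with singular value decomposition $U\operatorname{diag}(s_i)V^\top$ is the mean of the orthogonal matrix $U\operatorname{diag}(\xi_i)V^\top$, where the $\xi_i$ are random signs with means $s_i$. We make the following choices with independent randomness.

- Draw orthogonal $Q_\ell$ with conditional mean $D_\ell\Pi_\ell$ for $1\le\ell<L$, and with conditional mean $D_L$ for $\ell=L$. Put $Q_0=I$.
- Draw orthogonal $O_\ell$ from the singular vectors of $G_\ell$, with conditional mean $G_\ell\mathbf 1[\|G_\ell\|\le3\beta]/(3\beta)$.
- Draw a sign $\xi$ with mean $|a|\mathbf 1[|a|\le3]/3$. Draw $O_{L+1}$ uniformly subject to $O_{L+1}^\top y=\xi a/|a|$.

By rotation invariance, the $O_\ell$ are independent and Haar, and they are independent of $(g,Q)$. The same is true of $\tilde W_\ell:=O_\ell Q_{\ell-1}^\top$. Let $\tilde v_t$ be the backward vector of the chain $\tilde W_1,\dots,\tilde W_{L+1}$. By multilinearity,
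$$\delta_t^\circ1_{\mathcal E}=3(3\beta)^{L-t}\,\mathbb E[\tilde v_t\mid g,G,a].\tag{6}$$

**Step 3: Simulation.** Treat $(g,Q)$ as shared randomness. Given $\tilde W_\ell$, device $\ell$ recovers $O_\ell$ and samples $G_\ell$, or $a$, from its conditional law. It then forms its weights and runs the given algorithm. This is a $p$-pass algorithm on an orthogonal chain of length $L+1$.

Since $t\le L-p$, Theorem 1 gives $\mathbb E\langle\hat u,\tilde v_t\rangle\le C\Delta/n$. Given $(g,G,a)$, the output $\hat u$ is independent of $\tilde v_t$. So (6) and Step 1 give
$$\mathbb E\langle\hat u,\delta_t\rangle\le C_\beta^L\big(\Delta/n+n^{-1/2}\big).$$
Now use (1), $p\le L$, and $S\ge n$. □

### C.3 THE COHERENT LOSS ORACLE

*Proof of Theorem 4.* **Lower Bound.** We use a one-bit variant of Jordan's gradient algorithm. Let $N=O(n)$ be the number of grid values of $b$, and put $\lambda=\sqrt n/4$.

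The host prepares the uniform superposition over $\theta\in\{\pm1\}^n$ and all values of $b$, and applies $U_{\mathcal L}$. For each such $\theta$ exactly one value is marked, namely $b=-f(\theta)$. The host tests whether the flag equals one and the $b$-register is in the state $N^{-1/2}\sum_be^{i\lambda b}|b\rangle$. The test succeeds with probability $N^{-2}$ for all weights, and it leaves the state
$$2^{-n/2}\sum_\theta e^{i\lambda f(\theta)}|\theta\rangle .$$
This is within distance $\lambda\delta\le1/32$ of the product state with phases $e^{i\lambda\langle v_0,\theta\rangle}$.

Write $z=\sqrt n\,v_0$. On the product state, measuring $i|{+1}\rangle\langle{-1}|-i|{-1}\rangle\langle{+1}|$ in coordinate $j$ gives a sign $\xi_j$ with mean $\sin(z_j/2)$. Let $\hat u=\xi/\sqrt n$. Since $\mathbb Ez_1^2=1$ and $\mathbb Ez_1^4\le3$,
$$\mathbb E\langle\hat u,v_0\rangle=\mathbb E[z_1\sin(z_1/2)]\ge\mathbb E\Big[\frac{z_1^2}2-\frac{z_1^4}{48}\Big]\ge\frac7{16}.$$
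On the actual state the mean is at least $7/16-1/16=3/8$. So, conditionally on the test succeeding, $\langle\hat u,v_0\rangle\ge1/4$ with probability at least $1/8$. If the test fails, the host outputs any unit vector.

An implementation of $U_{\mathcal L}$ therefore gives $\Pr[\langle\hat u,v_0\rangle\ge1/4]\ge N^{-2}/8-n^{-3}$, with the same schedule and load. If $k\le L-1$ and $\Delta\le n/4096$, Theorem 1 bounds this probability by $16e^{-n/2048}$. For large $n$ this is a contradiction. By (1), the argument covers $L-1$ forward passes in the range (2) when $c$ is small.

**Upper Bound.** In the first pass, each device $\ell<L$ receives the fixed-point activation $h_{\ell-1}$ and a blank register, where $h_0=\theta$. It XORs $h_\ell$ into the blank register and returns both. Device $L$ receives $h_{L-1}$, $b$, and the flag, XORs the indicator into the flag, and returns all three.

In pass $j=2,\dots,L$, device $L-j+1$ repeats its XOR, which erases $h_{L-j+1}$. After $L$ passes all work registers are blank, so the implementation is exact. The bandwidth is $s_0$. □

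## D THE CLASSICAL BASELINES

*Proof of Proposition 1.* Round all returned coordinates to precision $(nL)^{-C}$. The errors add up along orthogonal maps and projections, so they are negligible in each item.

**One Layer per Pass.** In pass $j$ the host sends $v_{L-j+1}$ to device $L-j+1$ and receives $v_{L-j}$.

**Forward Gradients.** The host pushes the first $r$ coordinate vectors through layers $t+1,\dots,L$ and takes inner products with $y$. This gives $\Pi v_t$, where $\Pi$ projects onto the first $r$ coordinates. Its normalization has correlation $|\Pi v_t|$ with $v_t$. Since $\mathbb E|\Pi v_t|^2=r/n$ and $\mathbb E|\Pi v_t|^4\le3r^2/n^2$, Hölder's inequality gives $\mathbb E|\Pi v_t|\ge\sqrt{r/(3n)}$.

**Saving One Pass.** Run the first algorithm. Put $m=\lfloor L/2\rfloor$ and $r=\lceil4n/L\rceil$. During the first $m$ passes, each device $\ell\le m$ also returns the $r$ nonzero columns of $W_\ell^\top\Pi$. This takes $O(\lceil n/L^2\rceil)$ vectors per pass.

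The host keeps an estimate $w_\ell$ of $v_\ell$ that is available one pass early, starting from $w_m=0$. For $\ell=m,\dots,1$, in pass $L-\ell$ it obtains $W_\ell^\top w_\ell$ from device $\ell$ and then $v_\ell$ from device $\ell+1$. It sets
$$w_{\ell-1}=W_\ell^\top w_\ell+W_\ell^\top\Pi(v_\ell-w_\ell).$$
Then $v_{\ell-1}-w_{\ell-1}=W_\ell^\top(I-\Pi)(v_\ell-w_\ell)$, and each residual has a rotation-invariant law. After $L-1$ passes,
$$\mathbb E|v_0-w_0|^2=(1-r/n)^m\le e^{-8/5}<1/4 .\qquad\square$$
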